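# A Short Proof of the Closed-loop Frequency Response Formulas for Two-Reset Control Systems with One Reset State

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Kaczmarek and HosseinNia expressed every steady-state harmonic of a sinusoidally driven reset control loop through open-loop data and one real factor $\Gamma(\omega)$. Their theorem concerns a controller with one reset state, in a loop whose unique periodic steady state resets at the zeros of the first harmonic of the error. This paper gives a short, self-contained proof, valid for controllers of any order at every frequency where the formulas are defined. One misprinted sign is corrected, in agreement with later work by two of those authors. The proof subtracts from the error the multiple of its first harmonic that makes the reset state vanish at the reset instants. The controller is linear and time-invariant on the remainder, so only its classical response to one sinusoid has to be computed. The multiple is $\Gamma(\omega)$.

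## 1. Introduction

The purpose of this paper is to give a simpler proof of the closed-loop frequency response theorem of Zhang, Kaczmarek and HosseinNia [1, Theorem 4]. A reset controller is a linear filter whose state is rescaled whenever a trigger signal crosses zero. The first examples were the Clegg integrator [2] and the first-order reset element [3]. Their attraction is that their first harmonic lags less than that of a comparable linear filter.

The open-loop response to a sinusoid is well understood. Guo, Wang and Xie [4] computed its first harmonic. The other harmonics are described by the Higher-Order Sinusoidal Input Describing Function (HOSIDF) of Nuij, Bosgra and Steinbuch [5], which is given for reset controllers in [6]. Kaczmarek, Zhang and HosseinNia [7] wrote the same response as a linear response plus a filtered square wave.

In closed loop, the harmonics return to the controller and are reset in turn. Saikumar, Heinen and HosseinNia [6] neglect this effect. Dastjerdi et al. [8] obtain exact harmonics in terms of reset instants and reset values, which must be found from nonlinear equations. Buitenhuis, Saikumar and HosseinNia [9] treat resets as impulses, and reproduce their effect by an open-loop HOSIDF whose input matrix depends on the state at reset. For one reset state and two resets per period, triggered by the first harmonic, [1] captures the effect in an explicit factor $\Gamma(\omega)$. Zhang and HosseinNia [10] extend that method to loops with further linear filters.

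The proof in [1] separates the error into infinitely many harmonics. It computes the reset response to each of them under a trigger of a different frequency, observes that the nonlinear parts are proportional, and sums them. The proof below splits the error into just two terms:

$$
e=\Gamma e_1+(e-\Gamma e_1),
$$

where $e_1$ is the first harmonic. The first term is a sinusoid that is reset at its own zeros, which is the classical case. The number $\Gamma$ is chosen so that, under the second term, the reset state is already zero at every reset instant. Resetting then does nothing to that term.

The formulas and the proportionality behind them are due to [1]. The reuse of an open-loop response in closed loop also appears in [6, 9]. The contribution here is the subtraction argument, which makes the responses to the individual harmonics unnecessary.

Section 2 fixes the model and the assumptions. Sections 3 and 4 contain three statements:

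1. Lemma 1 recalls the open-loop response to a sinusoid, and is reproved for completeness.
2. Theorem 1 reduces any half-wave symmetric input to that sinusoid, for one reset state and resets half a period apart.
3. Theorem 2 closes the loop under the assumptions of Section 2. It contains Theorem 4 of [1] and the decomposition in Theorem 3 of [1].

Section 5 treats the Clegg integrator and compares the proofs, and Section 6 concludes. The proofs are in the appendices.

## 2. Background and Problem Statement

This section describes the loop, the hypotheses, and the one fact about linear systems that the proofs use.

### 2.1. The Reset Control System

The reset controller has input $e$, output $v$, state $x_c\in\mathbb R^{n_c}$, and a set $J$ of reset instants:

$$
\begin{cases}
\dot x_c(t)=A_Rx_c(t)+B_Re(t), & t\notin J,\\
x_c(t^+)=A_\rho x_c(t^-), & t\in J,\\
v(t)=C_Rx_c(t)+D_Re(t).
\end{cases}
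\tag{1}
$$

Only the first state is reset: $A_\rho=\operatorname{diag}(\gamma,1,\dots,1)$ with $\gamma\in(-1,1)$. The signal $v$ drives a linear controller $\mathcal C_\alpha$, whose output $u$ drives the plant $\mathcal P$. With $x_\alpha$ collecting the states of these two blocks, the loop is closed by

$$
\dot x_\alpha=A_\alpha x_\alpha+B_\alpha v,\qquad y=C_\alpha x_\alpha,\qquad e=r-y,\qquad r(t)=|R|\sin\omega t,
\tag{2}
$$

where $|R|,\omega>0$. In particular, $e$ is continuous. Write $x=(x_c,x_\alpha)$ and $h=\pi/\omega$.

### 2.2. The Steady-state Conditions

**Assumption 1.** The loop has exactly one $2\pi/\omega$-periodic solution, called the steady state.

**Assumption 2.** In the steady state, the first harmonic $e_1(t)=|E_1|\sin(\omega t+\angle E_1)$ of the error is nonzero, and $J$ is its set of zeros.

Assumption 1 is the property for which [1, Assumption 2] is imposed. There it is drawn from [8, Lemma 2 and Theorem 1]: if the $H_\beta$ stability condition holds, the reset controller starts from zero, and the reset instants tend to infinity, then a sinusoidally driven zero-crossing loop has a unique steady state, of period $2\pi/\omega$.

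Assumption 2 is the two-reset hypothesis [1, Assumption 3]. It may mean that the trigger is $e$ and has the same zeros as $e_1$. It may also mean that the trigger is idealized to be $e_1$, with a unique steady state presupposed as in [1]. The proof covers both readings.

### 2.3. Antiperiodic Signals and Linear Systems

Call a real, piecewise continuous signal $f$ *antiperiodic* if $f(t+h)=-f(t)$. Its mean and its even harmonics vanish. For odd $n\ge1$, its $n$-th harmonic is $\operatorname{Im}(\hat f_n\mathrm e^{jn\omega t})$, with phasor

$$
\hat f_n=\frac{2j}{h}\int_0^h f(t)\,\mathrm e^{-jn\omega t}\,dt .
$$

Thus $s(t)=\sin\omega t$ has $\hat s_1=1$ and $\hat s_n=0$ for $n>1$. All sums below run over odd $n$.

Let $f$ be antiperiodic, and let the real matrix $A$ have no eigenvalue $jn\omega$ with $n$ odd. Then $\dot w=Aw+Bf$ has exactly one continuous antiperiodic solution, and

$$
\hat w_n=(jn\omega I-A)^{-1}B\hat f_n,\qquad w(0)=\sum_{n\ge1}\operatorname{Im}\hat w_n .
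\tag{3}
$$

Indeed, $w(h)=-w(0)$ is a linear equation for $w(0)$ with invertible matrix $I+\mathrm e^{Ah}$, and integration by parts gives $\hat w_n$. Since $\hat w_n=O(|\hat f_n|/n)$, the Bessel and Cauchy–Schwarz inequalities show that the Fourier series of $w$ converges absolutely. Its sum is $w$ by continuity. Half-period arguments of this kind are classical for relay systems [11].

### 2.4. Problem Statement

Write the $n$-th steady-state harmonic of $e$ as $\operatorname{Im}(E_n\mathrm e^{jn\omega t})$, and define $V_n$, $U_n$, $Y_n$ likewise. The task is to express the sensitivity functions

$$
\mathcal S_n=E_n/|R|,\qquad \mathcal T_n=Y_n/|R|,\qquad \mathcal{CS}_n=U_n/|R|
$$

through the following open-loop quantities, defined for odd $n$:

$$
\begin{aligned}
\Delta_l(n\omega)&=(jn\omega I-A_R)^{-1}B_R,\qquad g_n=\text{first entry of }\Delta_l(n\omega),\\
\Delta_v&=(I+A_\rho \mathrm e^{A_Rh})^{-1}(A_\rho-I)\operatorname{Im}\Delta_l(\omega),\\
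\mathcal C_{bl}(n\omega)&=C_R\Delta_l(n\omega)+D_R,\\
\mathcal C_{nl}(n\omega)&=\tfrac{2j}{h}\,C_R(jn\omega I-A_R)^{-1}(I+\mathrm e^{A_Rh})\Delta_v,\\
\mathcal P_\alpha(n\omega)&=C_\alpha(jn\omega I-A_\alpha)^{-1}B_\alpha=\mathcal C_\alpha(n\omega)\mathcal P(n\omega),\\
\mathcal L_{bl}&=\mathcal C_{bl}\mathcal P_\alpha,\qquad \mathcal L_{nl}=\mathcal C_{nl}\mathcal P_\alpha .
\end{aligned}
\tag{4}
$$

Call $\omega$ *admissible* if the inverses in (4) exist, $\operatorname{Im}g_1\ne0$, and $1+\mathcal L_{bl}(n\omega)\ne0$ for all odd $n$. This only says that the expressions in the theorem can be formed, and it is implicit in [1]. Section 3 uses only the conditions that concern the controller.

**Remark 1.** The expression for $\Delta_v$ printed in [1] amounts to writing $I-A_\rho\mathrm e^{A_Rh}$ in place of $I+A_\rho\mathrm e^{A_Rh}$. Section 5.1 shows that the plus sign is required. It is also the sign used in [10, Eq. (8)]. Otherwise, $\mathcal C_{nl}$ is the function defined in [1].

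## 3. The Frequency Response of the Open-loop Reset Controller

Throughout this section, $\omega$ is admissible and the reset instants are fixed at $J=h\mathbb Z$. Equations (1) are then linear in $(e,x_c,v)$, so trajectories can be superposed. The first statement is known [4, 6, 7].

**Lemma 1** (The response to a sinusoid). For each antiperiodic input, the controller (1) has at most one antiperiodic trajectory. For the input $s(t)=\sin\omega t$ it has one, denoted by $x_s$, and the output phasors are $\mathcal C_{bl}(n\omega)\hat s_n+\mathcal C_{nl}(n\omega)$.

*Proof.* See Appendix A.

Because only one state is reset, this single response determines all the others.

**Theorem 1** (The response to any antiperiodic input). Let $e$ be continuous and antiperiodic, and define the real number

$$
\lambda=\frac1{\operatorname{Im}g_1}\sum_{n\ge1}\operatorname{Im}(g_n\hat e_n).
\tag{5}
$$

Then the controller (1), with input $e$ and $J=h\mathbb Z$, has exactly one antiperiodic trajectory. Its output satisfies

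$$
\hat v_n=\mathcal C_{bl}(n\omega)\,\hat e_n+\lambda\,\mathcal C_{nl}(n\omega)\qquad\text{for odd } n.
\tag{6}
$$

*Proof.* See Appendix B.

## 4. The Frequency Response of the Closed-loop Reset System

In (6), the harmonics interact only through $\lambda$. Closing the loop therefore leaves one scalar linear equation to solve.

**Theorem 2** (The closed-loop HOSIDF; Theorems 3 and 4 of [1]). Let the loop (1)–(2) satisfy Assumptions 1 and 2 at an admissible frequency $\omega$. Then the series

$$
\sigma=\frac1{\operatorname{Im}g_1}\sum_{n\ge3}\operatorname{Im}\frac{g_n\,\mathcal L_{nl}(n\omega)}{1+\mathcal L_{bl}(n\omega)}
\tag{7}
$$

converges absolutely, and $1+\sigma\ne0$. Put

$$
\Gamma(\omega)=\frac1{1+\sigma},\qquad \mathcal L_o(\omega)=\mathcal L_{bl}(\omega)+\Gamma(\omega)\mathcal L_{nl}(\omega).
$$

Then $1+\mathcal L_o(\omega)\neq0$, and

$$
\mathcal S_1=\frac1{1+\mathcal L_o(\omega)},\qquad \mathcal T_1=\frac{\mathcal L_o(\omega)}{1+\mathcal L_o(\omega)},
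\tag{8}
$$

$$
\mathcal S_n=-\mathcal T_n=-\frac{\Gamma(\omega)\,\mathcal L_{nl}(n\omega)\,|\mathcal S_1|\,\mathrm e^{jn\angle\mathcal S_1}}{1+\mathcal L_{bl}(n\omega)}\qquad\text{for odd }n>1 .
\tag{9}
$$

For even $n$, $\mathcal S_n=\mathcal T_n=\mathcal{CS}_n=0$. For odd $n$, $\mathcal{CS}_n=\mathcal T_n/\mathcal P(n\omega)$ whenever this quotient is defined, and

$$
V_n=\mathcal C_{bl}(n\omega)E_n+\Gamma(\omega)\,\mathcal C_{nl}(n\omega)\,|E_1|\,\mathrm e^{jn\angle E_1}.
\tag{10}
$$

*Proof.* See Appendix C.

**Remark 2.** In [1] the factor is written in polar form, as $\Gamma=1/(1-\sum_{n\ge3}\Psi_n\Delta_c^n/\Delta_c^1)$. Here $\Delta_c^1=|\Delta_l(\omega)|\sin\angle\Delta_l(\omega)$ and, with all functions evaluated at $n\omega$,

$$
\Psi_n=\frac{|\mathcal L_{nl}|}{|1+\mathcal L_{bl}|},\qquad
\Delta_c^n=-|\Delta_l|\sin\big(\angle\Delta_l+\angle\mathcal L_{nl}-\angle(1+\mathcal L_{bl})\big).
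$$

Since $|z|\sin\angle z=\operatorname{Im}z$, this equals $1/(1+\sigma)$. When $n_c>1$, the $\Delta_c^n$ are vectors, and their quotient is read in the first entry. That is the only entry retained by $A_\rho-I$.

**Remark 3.** Uniqueness in Assumption 1 serves only to remove the even harmonics. Let $x$ be any $2\pi/\omega$-periodic solution satisfying Assumption 2. Then $\frac12(x(t)-x(t+h))$ is antiperiodic, has the same odd harmonics, and satisfies (1)–(2) with the same $J$. Hence the formulas for odd $n$ hold for $x$.

When the trigger is $e$, the even harmonics can also be removed without the convergence theorem of [8]. The $H_\beta$ condition provides a positive definite quadratic form that strictly decreases along nonzero unforced flows and does not increase at resets where $y=0$ [12]. The function $x(t)+x(t+h)$ is a periodic solution of the unforced equations, and its output on $J$ is $r(t)+r(t+h)=0$. It must therefore vanish.

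## 5. Case Study: The Generalized Clegg Integrator

### 5.1. The Open-loop Sign and the Closed-loop Factor

Take $A_R=D_R=0$ and $B_R=C_R=1$, and put $\kappa=(1-\gamma)/(1+\gamma)$. Under the input $\sin\omega t$, the state on $(0,h)$ is $c-\cos(\omega t)/\omega$ for some constant $c$. Antiperiodicity and the reset law give

$$
c-1/\omega=-\gamma\,(c+1/\omega),
$$

so $c=\kappa/\omega$. This is the value of $\Delta_v$ in (4). The sign printed in [1] would give $1/\omega$, which agrees only for $\gamma=0$, the value used in the case studies there.

For this controller, $g_n=\mathcal C_{bl}(n\omega)=1/(jn\omega)$ and $\mathcal C_{nl}(n\omega)=4\kappa/(n\pi\omega)$. Under the hypotheses of Theorem 2,

$$
\frac1{\Gamma(\omega)}=1-\frac{4\kappa}{\pi}\sum_{n\ge3}\frac1n\operatorname{Im}\frac{\mathcal L_{bl}(n\omega)}{1+\mathcal L_{bl}(n\omega)} .
$$

The subtraction has a direct meaning here. The antiperiodic primitive of a signal vanishes at the reset instants exactly when the signal has zero integral between them. Hence $\Gamma$ is the integral of $e$ between two consecutive resets, divided by the same integral of $e_1$.

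### 5.2. Discussion: Comparison with the Earlier Proofs

The derivation in [1] takes about a hundred displayed equations. Most of them serve to find the response to an input of frequency $n\omega$ under a trigger of frequency $\omega$, using Laplace transforms, Dirac impulses and an auxiliary square wave. These responses are then superposed over all $n$, and magnitudes and phases are matched separately. For its more general loop, the closed-loop appendix of [10] has more than forty numbered equations.

The present proof needs none of these steps. It checks one boundary condition, evaluates one exponential integral, superposes two trajectories, and solves one scalar equation. It also establishes that the series for $\Gamma$ converges and that the denominators $1+\sigma$ and $1+\mathcal L_o$ are nonzero. It does not require $\Gamma>0$, which the matching of magnitudes in [1] uses implicitly.

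## 6. Conclusion

With one reset state and resets half a period apart, the resets act on an antiperiodic input through a single real number. Subtracting a suitable sinusoid makes that number zero. The closed-loop formulas of [1] then follow from the classical open-loop response and one linear equation.

The result keeps the hypotheses of [1]. It does not decide whether a given zero-crossing loop satisfies Assumption 2, and it does not cover several reset states or more than two resets per period.

## Appendix A. Proof for Lemma 1

An antiperiodic function satisfies $x_c(0^-)=-x_c(h^-)$. For an antiperiodic input, it is therefore a trajectory of (1) exactly when it solves the differential equation on $(0,h)$ and

$$
x_c(0^+)+A_\rho x_c(h^-)=0 .
\tag{A.1}
$$

Two such trajectories with the same input differ on $(0,h)$ by $\mathrm e^{A_Rt}c$, where $(I+A_\rho\mathrm e^{A_Rh})c=0$. Hence $c=0$.

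For the input $s$, take the antiperiodic extension of

$$
x_s(t)=\operatorname{Im}\big(\Delta_l(\omega)\mathrm e^{j\omega t}\big)+\mathrm e^{A_Rt}\Delta_v,\qquad 0<t<h .
$$

It solves the differential equation. Condition (A.1) reads $(I-A_\rho)\operatorname{Im}\Delta_l(\omega)+(I+A_\rho\mathrm e^{A_Rh})\Delta_v=0$, which is the definition of $\Delta_v$.

The first term of $x_s$, together with the feedthrough $D_Rs$, contributes $\mathcal C_{bl}(n\omega)\hat s_n$ to the output phasor. Since $\mathrm e^{-jn\omega h}=-1$ for odd $n$, the second term contributes

$$
\frac{2j}{h}\,C_R\int_0^h\mathrm e^{(A_R-jn\omega I)t}\,dt\;\Delta_v
=\frac{2j}{h}\,C_R(jn\omega I-A_R)^{-1}(I+\mathrm e^{A_Rh})\Delta_v=\mathcal C_{nl}(n\omega).\qquad\blacksquare
$$

## Appendix B. Proof for Theorem 1

The series (5) converges absolutely by Section 2.3. Let $w$ be the continuous antiperiodic solution of the equation without resets,

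$$
\dot w=A_Rw+B_R(e-\lambda s).
$$

By (3) and (5), the first entry of $w(0)$ is

$$
\sum_{n\ge1}\operatorname{Im}(g_n\hat e_n)-\lambda\operatorname{Im}g_1=0 .
$$

By antiperiodicity, this entry vanishes on all of $h\mathbb Z$. It is the only entry that $A_\rho$ changes, so $A_\rho w=w$ at every reset instant. Thus $w$ is also a trajectory of the *reset* controller, with input $e-\lambda s$.

By superposition, $w+\lambda x_s$ is an antiperiodic trajectory with input $e$, and by Lemma 1 it is the only one. By (3) and Lemma 1, its output phasors are

$$
\mathcal C_{bl}(n\omega)(\hat e_n-\lambda\hat s_n)+\lambda\big(\mathcal C_{bl}(n\omega)\hat s_n+\mathcal C_{nl}(n\omega)\big),
$$

which is (6). $\blacksquare$

## Appendix C. Proof for Theorem 2

*Symmetry.* Let $x$ be the steady state. Since $r(t+h)=-r(t)$ and $J+h=J$, the function $-x(t+h)$ is again a periodic solution of the loop. By Assumption 1 it equals $x(t)$. All signals are therefore antiperiodic, and their even harmonics vanish.

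*The loop equation.* Put $a=|E_1|>0$ and $\phi=\angle E_1$, and take phasors in the shifted time $\tau=t+\phi/\omega$. The resets then occur at $\tau\in h\mathbb Z$. Moreover $\hat e_1=a$, $\hat r_1=|R|\mathrm e^{-j\phi}$, and $\hat r_n=0$ for $n>1$. By (2) and (3), $\hat e_n=\hat r_n-\mathcal P_\alpha(n\omega)\hat v_n$. Inserting (6) gives

$$
\big(1+\mathcal L_{bl}(n\omega)\big)\hat e_n=\hat r_n-\lambda\,\mathcal L_{nl}(n\omega).
\tag{C.1}
$$

*The value of $\lambda$.* Each of $g_n$, $\mathcal C_{nl}(n\omega)$ and $\mathcal P_\alpha(n\omega)$ is $O(1/n)$, and $\mathcal L_{bl}(n\omega)\to0$. The terms of (7) are therefore $O(n^{-3})$, and the series converges absolutely. Substituting $\hat e_1=a$ and (C.1) for $n\ge3$ into (5) gives

$$
\lambda=a-\lambda\sigma .
$$

Since $a>0$, it follows that $1+\sigma\ne0$ and $\lambda=\Gamma(\omega)a$.

*The harmonics.* Equation (C.1) now becomes

$$
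\big(1+\mathcal L_o(\omega)\big)a=|R|\mathrm e^{-j\phi},\qquad
\hat e_n=-\frac{\Gamma(\omega)\,\mathcal L_{nl}(n\omega)\,a}{1+\mathcal L_{bl}(n\omega)}\quad\text{for odd } n>1.
$$

In particular, $1+\mathcal L_o(\omega)\neq0$. Returning to the time $t$ multiplies each $n$-th phasor by $\mathrm e^{jn\phi}$. Since $a=|R||\mathcal S_1|$ and $\phi=\angle\mathcal S_1$, this gives the values of $\mathcal S_n$ in (8) and (9), and it turns (6) into (10). Finally, $y=r-e$ gives $\mathcal T_n$, and $Y_n=\mathcal P(n\omega)U_n$ gives $\mathcal{CS}_n$. $\blacksquare$
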